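\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\expected}{\mathrm{E}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sep}{\mathit{Sep}}
\newcommand{\lbar}{\bar{\lambda}}

\title{Approximating All Positional Scoring Rules\\ from Rankings of Few Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ voters ranks only $\ell$ out of $m$ candidates. Bentert and Skowron showed that random subsets suffice to approximate the positional scoring rules from a certain $\ell$-dimensional space, and Halpern, Hossain, and Tucker-Foltz proved that no other scoring rule can be computed exactly. For every non-negative, non-increasing scoring function, we determine up to absolute constant factors the smallest relative loss in score that can be guaranteed with high probability. In the limit $n\to\infty$ our bounds hold for all $\ell$ and against adaptive algorithms. For random subsets we also obtain the optimal dependence on $n$ and on the failure probability $\delta$, provided that $\delta\le 1/m^2$ and that $m/\ell$ and $n/(m\ln(1/\delta))$ exceed a large absolute constant. In both settings the algorithm of Bentert and Skowron, run with suitable real weights, is optimal up to a constant factor in the loss. As an application, we show that in large electorates the best approximation ratio for Plurality jumps from $o(1)$ to $1-o(1)$ at $\ell=\sqrt{2m\ln m}\pm O(\sqrt m)$.
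\end{abstract}

\section{Introduction}

A positional scoring rule gives a candidate $\lambda(p)$ points for each voter who puts it in position $p$, and elects a candidate with the most points. With many candidates, we cannot expect to learn these positions. One remedy is to show each voter a random set of $\ell$ candidates, to award $\alpha_i$ points to the one she ranks $i$-th, and to elect the candidate with the best average. This is the algorithm $\alpha$-\textsc{PSF-ALG} of Bentert and Skowron~\cite{BS}. Their main theorem~\cite[Theorem~1]{BS} says that it gives unbiased and concentrated estimates of the scores under an associated scoring function $\lambda_\alpha$. The functions $\lambda_\alpha$ form a space $\Sep_\ell$, which consists of the polynomials of degree less than $\ell$.

Most rules lie outside this space. For example, Plurality does whenever $\ell$ is smaller than the number $m$ of candidates. Halpern, Hossain, and Tucker-Foltz~\cite{HHT} proved that an exact winner of such a rule cannot be found from rankings of $\ell$-element sets. Their theorem does not say how much score has to be lost. We answer this question, up to constant factors, for all scoring rules at once.

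\subsection*{Our Contribution}

For each non-negative, non-increasing $\lambda$ we define a function $\rho(\tau)$ by an optimization problem over three distributions on positions (Definition~\ref{def:rho}). The parameter $\tau$ measures sampling noise. By the \emph{loss} of an algorithm we mean one minus its approximation ratio. We prove the following.
\begin{enumerate}
\item For each $\tau\in(0,1]$, random subsets give the ratio $\rho(\tau)$ with failure probability at most $(2m+1)\exp(-n\ell\tau/(4m))$. Our algorithm uses two weight vectors. The original $\alpha$-\textsc{PSF-ALG}, with one real (not necessarily monotone) vector, has loss at most $2(1-\rho(\tau))$ (Theorem~\ref{thm:alg}).

\item As $n\to\infty$, the best ratio that any algorithm can guarantee with high probability, even with adaptively chosen subsets, lies between $\rho(0)$ and $\rho(0)^{1/3}$. This determines the optimal loss within a factor of three (Theorem~\ref{thm:large}).

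\item There is an absolute constant $C_0$ such that for $\delta\le1/m^2$, $\ell\le m/C_0$, and $n\ge C_0m\ln(1/\delta)$, the smallest loss achievable from random subsets with failure probability $\delta$ is
\[
\Theta\left(1-\rho\left(\frac{m\ln(1/\delta)}{n\ell}\right)\right).
\]
The hidden constants do not depend on $\lambda$, $\ell$, $m$, $n$, or $\delta$ (Theorem~\ref{thm:finite}).

\item In Section~\ref{sec:rules} we evaluate the bounds for $n\to\infty$. Plurality has a sharp threshold at $\ell=\sqrt{2m\ln m}\pm O(\sqrt m)$. For $k$-approval with $k\le m/2$, the least $\ell$ that gives loss $\epsilon\le1/18$ is $\Theta(\min\{m,\sqrt{m(k+\ln(m/\epsilon))}\})$. For the Dowdall rule, large $m$, and $\ell\le m^{3/4}$, the optimal loss is $\exp(-\ell^2/(2m)\pm O(1+\ell/\sqrt m))$.
\end{enumerate}

\subsection*{Related Work}

The closest papers are~\cite{BS} and~\cite{HHT}. Theorem~\ref{thm:alg} extends the winner guarantee of the former from $\Sep_\ell$ to all scoring rules. Theorem~\ref{thm:large} makes the characterization of the latter quantitative. As in~\cite{HHT}, our hard instances are symmetric families of indistinguishable profiles. Electing a candidate with the best guaranteed score is an idea used in~\cite{BS} for truncated ballots, a model also studied by Ayadi et al.~\cite{ABL}. Bhattacharyya and Dey~\cite{BD} sample complete ballots, and Ouaguenouni et al.~\cite{OGGHT} use small subsets to elicit measures of disagreement.

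Estimating the score of \emph{one given} candidate is related to two established topics. The first is approximate inclusion--exclusion, whose error is governed by polynomial approximation~\cite{LN,KLS,She,Wolf}. Chierichetti et al.~\cite{CGKPT} used such approximations to show that subsets of size $\Theta(\sqrt m)$ are necessary and sufficient for learning first-place probabilities with a small constant additive error. That $\ell=O(\sqrt{m\log m})$ suffices for Plurality can be derived from this line of work. What we add for Plurality is the lower bound for choosing a winner and the leading constant.

The second topic is the estimation of linear functionals. Donoho and Liu~\cite{DL} related its difficulty to a modulus of continuity in the Hellinger distance, and Juditsky and Nemirovski~\cite{JN} proved by convex duality that affine estimators are nearly optimal. We borrow both ideas. Choosing a winner can, however, be much easier than estimating scores. Under the Veto rule with constant $\ell$ and large $m$, the score of a given candidate cannot be estimated well, yet the candidate least often ranked last has loss at most about $1/\ell$. For this reason $\rho$ is not the usual modulus of continuity.

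\section{Preliminaries}

An election has $n$ voters and a set $C$ of $m\ge2$ candidates. Each voter $v$ has a strict ranking of $C$, in which $c$ has position $\pos_v(c)\in[m]=\{1,\dots,m\}$. Throughout, $1\le\ell\le m$ and $\gamma=\ell/m$. A \emph{scoring function} is a non-increasing map $\lambda\colon[m]\to\reals_{\ge0}$ with $\lambda(1)>0$, and $\lbar$ is its mean. We write $s(c)=\frac1n\sum_v\lambda(\pos_v(c))$ and $s^*=\max_cs(c)$. The scores average to $\lbar$, so $s^*\ge\lbar$.

An \emph{$\ell$-query algorithm} asks each voter at most once to rank a set of $\ell$ candidates, and then returns a candidate. Its choices may depend on earlier answers and on random bits. It is \emph{uniform} if every voter receives an independent, uniformly random set.

\begin{definition}
An algorithm is an \emph{$(r,\delta)$-approximation} for $n$ voters if, in every election with $n$ voters, it returns a candidate $c$ with $s(c)\ge rs^*$ with probability at least $1-\delta$. We let $\opt_\ell(\lambda)$ be the supremum of those $r\in[0,1]$ for which, for every $\delta>0$ and all sufficiently large $n$, some $\ell$-query algorithm is an $(r,\delta)$-approximation.
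\end{definition}

For a distribution $\mu$ and a function $f$ on the same finite set, $\mu(f)$ is the expectation of $f$. Let $u$ be the uniform distribution on $[m]$. Let $\mu_c$ be the distribution of $\pos_v(c)$ for a uniformly random voter $v$, so that $s(c)=\mu_c(\lambda)$. A candidate in position $p$, shown together with $\ell-1$ random others, is ranked $i$-th with probability
\[
K(i,p)=\binom{p-1}{i-1}\binom{m-p}{\ell-i}\Big/\binom{m-1}{\ell-1}.
\]
The matrix $K$ maps distributions on $[m]$ to distributions on $[\ell]$, and $Ku$ is uniform by symmetry. Following~\cite{BS}, put $\lambda_\alpha(p)=\sum_i\alpha_iK(i,p)$ and $\Sep_\ell=\{\lambda_\alpha:\alpha\in\reals^\ell\}$. Then $\mu(\lambda_\alpha)=(K\mu)(\alpha)$. Each $K(i,\cdot)$ is a polynomial of degree $\ell-1$ that vanishes at $1,\dots,i-1$ but not at $i$. These $\ell$ functions are therefore independent, and $\Sep_\ell$ is the space of polynomials of degree less than $\ell$.

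The squared Hellinger distance between two distributions is
\[
h(\pi,\kappa)=1-\sum_i\sqrt{\pi_i\kappa_i}=\frac12\sum_i\left(\sqrt{\pi_i}-\sqrt{\kappa_i}\right)^2\in[0,1].
\]
We use the following standard facts (see, e.g.,~\cite[Section~2.4]{Tsy} for background). The function $h$ is jointly convex, $\sqrt h$ is a metric, and $h(K\mu,K\nu)\le h(\mu,\nu)$. The Kullback--Leibler divergence satisfies $\KL(\pi\|\kappa)\ge2h(\pi,\kappa)$. The quantity $1-h$ is multiplicative over product distributions, and
\begin{equation}\label{eq:lecam}
\sum_i\min\{\pi_i,\kappa_i\}\ge\tfrac12\left(1-h(\pi,\kappa)\right)^2.
\end{equation}

\section{Randomized Approach for Arbitrary Scoring Rules}

\subsection{The Approximation Ratio}

For distributions $\mu,\nu$ on $[m]$ and $\tau\ge0$, write $\mu\sim_\tau\nu$ if $h(K\mu,K\nu)\le\tau$. In particular, $\mu\sim_0\nu$ means that the first $\ell-1$ moments agree.

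An algorithm has two safe options. It can take a candidate that looks as good as the true winner, or one that looks as good as an average candidate. The next definition lets an adversary spoil both options.

\begin{definition}\label{def:rho}
A triple $(\mu,\nu,\nu')$ of distributions on $[m]$ is \emph{$\tau$-admissible} if $\mu(\lambda)\ge\lbar$, $\nu\sim_\tau\mu$, and $\nu'\sim_\tau u$. We set
\[
\rho(\tau)=\min\left\{\frac{\max\{\nu(\lambda),\nu'(\lambda)\}}{\mu(\lambda)}:(\mu,\nu,\nu')\text{ is $\tau$-admissible}\right\},
\]
$\loss(\tau)=1-\rho(\tau)$, and $b(\tau)=\min\{\nu'(\lambda):\nu'\sim_\tau u\}$.
\end{definition}

The minima exist by compactness. The triple $(u,u,u)$ shows that $\rho(\tau)\le1$ and $b(\tau)\le\lbar$.

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] The function $\rho$ is non-increasing, and $\rho(\tau)\to\rho(0)$ as $\tau\to0$.
\item[(b)] For $t\in[0,1]$ we have $\loss(t\tau)\ge t\cdot\loss(\tau)$.
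\item[(c)] We have $b(\tau)\ge\rho(\tau)\lbar$, and $\max\{\nu(\lambda),b(\tau)\}\ge\rho(\tau)\mu(\lambda)$ whenever $\mu\sim_\tau\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set of admissible triples grows with $\tau$, and every limit point of optimal triples for $\tau\to0$ is $0$-admissible.

(b) Take an optimal triple for $\tau$ and let $G=\mu(\lambda)\ge\lbar$. Replace each member $\xi$ of the triple by $t\xi+(1-t)u$. By convexity of $h$ the new triple is $t\tau$-admissible, so
\[
\loss(t\tau)\ge\frac{tG\cdot\loss(\tau)}{tG+(1-t)\lbar}\ge t\cdot\loss(\tau).
\]

(c) Let $\nu'$ attain $b(\tau)$. The triple $(u,\nu',\nu')$ gives the first inequality, which implies the second one when $\mu(\lambda)<\lbar$. Otherwise use the triple $(\mu,\nu,\nu')$.
\end{proof}

We now obtain weight vectors by duality. Let $Z_\tau$ be the set of pairs $(\pi,\mu)$ of distributions on $[\ell]$ and $[m]$ with $h(\pi,K\mu)\le\tau/4$. This set is convex and compact. If $(\pi,\mu)$ and $(\pi,\nu)$ both belong to it, then $\mu\sim_\tau\nu$ by the triangle inequality.

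\begin{lemma}\label{lem:dual}
Let $\tau\ge0$.
\begin{enumerate}
\item[(a)] There is $\alpha'\in\reals^\ell$ with $(Ku)(\alpha')\ge b(\tau)$ and $\pi(\alpha')\le\mu(\lambda)$ for all $(\pi,\mu)\in Z_\tau$.
\item[(b)] Let $r,b\ge0$ be such that $\max\{\nu(\lambda),b\}\ge r\mu(\lambda)$ whenever $\mu\sim_\tau\nu$. Then there are $\theta\in[0,1]$ and $\alpha\in\reals^\ell$ such that all $(\pi,\mu)\in Z_\tau$ satisfy
\begin{equation}\label{eq:sandwich}
\pi(\alpha)\le\mu(\lambda)\qquad\text{and}\qquad\theta\pi(\alpha)+(1-\theta)b\ge r\mu(\lambda).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection of $Z_\tau$ to the first coordinate. For $\pi\in\Pi$ let $f(\pi)$ and $g(\pi)$ be the minimum and the maximum of $\mu(\lambda)$ over $(\pi,\mu)\in Z_\tau$. Then $f$ is convex and $g$ is concave. Since the coordinates of $\pi$ sum to one, every affine function on $\Pi$ has the form $\pi\mapsto\pi(\alpha)$.

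(a) The point $Ku$ lies in the relative interior of $\Pi$. For $\tau>0$ this holds by continuity of $h$. For $\tau=0$ it holds because $\Pi$ is the image under $K$ of a simplex that has $u$ in its relative interior. Hence $f$ has an affine minorant that agrees with it at $Ku$~\cite[Theorem~23.4]{Roc}. Finally, $f(Ku)\ge b(\tau)$.

(b) Consider the points $(\nu(\lambda)-r\mu(\lambda),\ b-r\mu(\lambda))$ over all $\pi,\mu,\nu$ with $(\pi,\mu),(\pi,\nu)\in Z_\tau$. They form a convex set that avoids the open negative quadrant. A separating line gives $\theta\in[0,1]$ such that $\theta f+(1-\theta)b\ge rg$ on $\Pi$. If $\theta=0$, take $\alpha=0$. Otherwise the convex function $f$ dominates the concave function $(rg-(1-\theta)b)/\theta$. Both are finite on the same convex domain, so by Fenchel's duality theorem~\cite[Theorem~31.1]{Roc} an affine function $\pi\mapsto\pi(\alpha)$ lies between them. This gives~\eqref{eq:sandwich}.
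\end{proof}

\subsection{The Algorithm}

For a candidate $c$ that is ranked by at least one voter and for $\beta\in\reals^\ell$, let $X_c(\beta)$ be the average of $\beta_i$ over the ranks $i$ that $c$ receives. The algorithm $\alpha$-\textsc{PSF-ALG} returns a candidate maximizing $X_c(\alpha)$. Algorithm~\ref{alg:two} evaluates the same ballots with two vectors.

\begin{algorithm}[t]
\ForEach{voter $v$}{
draw a uniformly random set of $\ell$ candidates and obtain $v$'s ranking of it\;
}
\ForEach{candidate $c$ that was ranked at least once}{
$Y_c\leftarrow\max\{X_c(\alpha),X_c(\alpha')\}$\;
}
\Return{a candidate with the largest $Y_c$}
\caption{Choosing a winner with two weight vectors $\alpha,\alpha'\in\reals^\ell$.}
\label{alg:two}
\end{algorithm}

The entries of our vectors can be large, so we need a tail bound that does not depend on their size.

\begin{lemma}\label{lem:tail}
Fix an election, a candidate $c$, and $\tau\in(0,1]$. Let $\beta\in\reals^\ell$ and $t\in\reals$ satisfy $\pi(\beta)\le t$ for all $\pi$ with $(\pi,\mu_c)\in Z_\tau$. Under uniform queries, the probability that $c$ is never ranked or that $X_c(\beta)>t$ is at most $\exp(-n\gamma\tau/4)$.
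\end{lemma}
\begin{proof}
Let $\kappa=K\mu_c$, and note that $\kappa(\beta)\le t$. The number $N$ of voters who rank $c$ is binomial with parameters $n$ and $\gamma$. Condition on $N=x\ge1$. These voters form a uniformly random $x$-element set, and given this set their answers are independent. For $y>0$ let $a_v=\sum_iK(i,\pos_v(c))e^{y\beta_i}$. Maclaurin's inequality gives
\[
\expected\left(e^{yxX_c(\beta)}\mid N=x\right)=\binom nx^{-1}\sum_{|V'|=x}\prod_{v\in V'}a_v\le\Big(\frac1n\sum_va_v\Big)^x=\kappa(e^{y\beta})^x.
\]

We claim that $\prob(X_c(\beta)>t\mid N=x)\le e^{-x\tau/2}$. Let $\beta^*$ be the maximum of $\beta$ on the support of $\kappa$. If $t\ge\beta^*$, the probability is zero. Otherwise take $t'\in(t,\beta^*)$ and choose $y>0$ so that the distribution $\pi_i=\kappa_ie^{y\beta_i}/\kappa(e^{y\beta})$ has $\pi(\beta)=t'$. By assumption $h(\pi,\kappa)>\tau/4$. Markov's inequality yields
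\[
\prob(X_c(\beta)\ge t'\mid N=x)\le e^{-x(yt'-\ln\kappa(e^{y\beta}))}=e^{-x\KL(\pi\|\kappa)}\le e^{-x\tau/2}.
\]
The claim follows by letting $t'$ decrease to $t$.

Including the case $N=0$, the probability in question is at most
\[
\expected(e^{-N\tau/2})=\left(1-\gamma(1-e^{-\tau/2})\right)^n\le e^{-n\gamma\tau/4}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:alg}
For every scoring function $\lambda$, every $\ell$, and every $\tau\in(0,1]$ there are $\alpha,\alpha'\in\reals^\ell$ such that the following holds for all $n$, with
\[
\delta=(2m+1)\exp\left(-\frac{n\ell\tau}{4m}\right).
\]
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:two} is a $(\rho(\tau),\delta)$-approximation.
\item[(b)] One of $\alpha$-\textsc{PSF-ALG} and $\alpha'$-\textsc{PSF-ALG} is a $(1-2\,\loss(\tau),\delta)$-approximation.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=\rho(\tau)$, $\epsilon=1-r$, and $b=b(\tau)$. By Lemma~\ref{lem:rho}(c) we can take $\alpha'$, $\alpha$, and $\theta$ from Lemma~\ref{lem:dual}. Fix an election and a winner $w$. Apply Lemma~\ref{lem:tail} to every candidate with $\beta=\alpha$ and with $\beta=\alpha'$, and to $w$ with $\beta=-\theta\alpha$. With probability at least $1-\delta$, every candidate is ranked and
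\begin{equation}\label{eq:good}
Y_c\le s(c)\ \text{ for all }c,\qquad\theta X_w(\alpha)+(1-\theta)b\ge rs^*.
\end{equation}
Assume that this event occurs. Each ballot uses each rank exactly once. Hence, for every $\beta$, the average of the numbers $X_c(\beta)$, weighted by how often $c$ is ranked, equals $(Ku)(\beta)$. It follows that
\begin{equation}\label{eq:avg}
\max_cX_c(\beta)\ge(Ku)(\beta).
\end{equation}

(a) The returned candidate $c$ has $Y_c\ge X_w(\alpha)$. By~\eqref{eq:avg} it also has $Y_c\ge(Ku)(\alpha')\ge b$. Now~\eqref{eq:good} gives $s(c)\ge Y_c\ge rs^*$.

(b) Suppose first that $\theta<1/2$. Applying~\eqref{eq:sandwich} to $(K\mu_w,\mu_w)$ gives $\theta s^*+(1-\theta)b\ge rs^*$, and so $b\ge(1-\frac{\epsilon}{1-\theta})s^*\ge(1-2\epsilon)s^*$. The candidate $c$ returned by $\alpha'$-\textsc{PSF-ALG} has $s(c)\ge X_c(\alpha')\ge b$, as required.

Now suppose that $\theta\ge1/2$. Applying~\eqref{eq:sandwich} to $(Ku,u)$ and using $b\le\lbar\le s^*$, we get
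\[
(Ku)(\alpha)\ge(1-\epsilon/\theta)\lbar\ge b-\epsilon s^*/\theta.
\]
By~\eqref{eq:good} and~\eqref{eq:avg}, the candidate $c$ returned by $\alpha$-\textsc{PSF-ALG} satisfies
\[
s(c)\ge X_c(\alpha)\ge\theta X_w(\alpha)+(1-\theta)\left(b-\frac{\epsilon s^*}{\theta}\right)\ge\left(1-\frac\epsilon\theta\right)s^*\ge(1-2\epsilon)s^*.\qedhere
\]
\end{proof}

To compare with~\cite{BS}, let $\lambda=\lambda_\beta$ with $\beta_1\ge\dots\ge\beta_\ell\ge0$. If $\mu\sim_\tau\nu$, the triangle inequality for the Euclidean norm with weights $\beta_i$ gives $|\sqrt{\mu(\lambda)}-\sqrt{\nu(\lambda)}|\le\sqrt{2\beta_1\tau}$. Therefore
\begin{equation}\label{eq:sep}
\loss(\tau)\le\sqrt{8\beta_1\tau/\lbar}.
\end{equation}
Up to constants, this recovers the worst-case winner guarantee that follows from~\cite[Theorem~1]{BS}.

Theorem~\ref{thm:alg} can be stronger even within $\Sep_\ell$. For $\ell\ge2$ and $\beta=(1,\dots,1,0)$ we have $\mu(\lambda)=1-(K\mu)_\ell$. An admissible triple has $(K\mu)_\ell\le1/\ell$ and $\sqrt{(K\nu)_\ell}\le\sqrt{(K\mu)_\ell}+\sqrt{2\tau}$, so $\loss(\tau)=O(\sqrt{\tau/\ell}+\tau)$. For losses below $1/\ell$, this saves a factor of order $\ell$ in the number of voters compared with~\eqref{eq:sep}.

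\section{Limits of Approximation}

Algorithm~\ref{alg:two} looks at each candidate separately and ignores whom it was compared with. We now show that this costs only a constant factor in the loss.

\subsection{Hard Instances}

For a distribution $P$ over rankings, let $s_P(c)$ be the expected score of $c$, and let $s_P^*=\max_cs_P(c)\ge\lbar$. Let $P[c,\mu]$ be the distribution that draws the position of $c$ from $\mu$ and fills the other positions uniformly at random. Suppose that a voter drawn from $P[c,\mu]$ is asked about a fixed set $S$ of size $\ell$. If $c\notin S$, her answer is uniformly random. If $c\in S$, the rank of $c$ has distribution $K\mu$ and the rest of $S$ is ordered uniformly at random. Thus her answer depends on $\mu$ only through $K\mu$.

Fix $\tau\ge0$ and define
\[
r_1=\frac{b(\tau)}{\lbar},\qquad r_2=\min\left\{\frac{\max\{\nu(\lambda),\lbar\}}{\mu(\lambda)}:\mu\sim_\tau\nu,\ \mu(\lambda)\ge\lbar\right\}\in(0,1].
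\]
Let $\nu'$ attain $b(\tau)$, and let $\mu,\nu$ attain $r_2$. We use two families of distributions, and in each distribution we call some candidates \emph{bad}.
\begin{description}
\item[Family I] consists of $P[c,\nu']$ for $c\in C$. In $P[c,\nu']$ the candidate $c$ is bad.
\item[Family II] consists, for two fixed candidates $a\ne a'$, of
\[
P_a=\tfrac12P[a,\mu]+\tfrac12P[a',\nu]\qquad\text{and}\qquad P_{a'}=\tfrac12P[a,\nu]+\tfrac12P[a',\mu].
\]
All candidates except $a$ are bad in $P_a$, and all except $a'$ are bad in $P_{a'}$.
\end{description}
In Family II no voter treats both $a$ and $a'$ specially. This prevents an algorithm from learning anything extra by comparing the two directly.

\begin{lemma}\label{lem:hard}
A bad candidate $c$ has $s_P(c)\le r_1s_P^*$ in Family I, and $s_P(c)\le\frac{2r_2}{1+r_2}s_P^*$ in Family II. At least one of these two factors is at most $\rho(\tau)^{1/3}$.
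\end{lemma}
\begin{proof}
In Family I the bad candidate has score $b(\tau)$, while $s_P^*\ge\lbar$.

For Family II it suffices to consider $P=P_a$. Let $G=\mu(\lambda)$, $H=\nu(\lambda)$, and $F=\max\{H,\lbar\}=r_2G$. Under $P[c,\xi]$ each candidate other than $c$ has expected score $(m\lbar-\xi(\lambda))/(m-1)$. With $z=m/(m-1)$ we obtain
\begin{align*}
2s_P(a)&=G+\frac{m\lbar-H}{m-1}\le z(G+F),\\
2(s_P(a)-s_P(a'))&=z(G-H)\ge z(G-F),\\
2(s_P(a)-s_P(c))&=z(G-\lbar)\ge z(G-F)\qquad\text{for }c\notin\{a,a'\}.
\end{align*}
So each bad candidate $c$ has $s_P(c)/s_P(a)\le\frac{2F}{G+F}=\frac{2r_2}{1+r_2}\le\sqrt{r_2}$.

Finally, let $(\mu_0,\nu_0,\nu_0')$ attain $\rho(\tau)$. Since $r_1\le1$,
\[
r_1r_2\le r_1\frac{\max\{\nu_0(\lambda),\lbar\}}{\mu_0(\lambda)}\le\frac{\max\{\nu_0(\lambda),b(\tau)\}}{\mu_0(\lambda)}\le\rho(\tau).
\]
Hence $\min\{r_1,\sqrt{r_2}\}^3\le\rho(\tau)$.
\end{proof}

\subsection{Large Electorates}

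\begin{theorem}\label{thm:large}
For every scoring function $\lambda$ and every $\ell$,
\[
\rho(0)\le\opt_\ell(\lambda)\le\rho(0)^{1/3}.
\]
In particular, $\frac13\loss(0)\le1-\opt_\ell(\lambda)\le\loss(0)$. Moreover, $\opt_\ell(\lambda)\le2r_2/(1+r_2)$, where $r_2$ is taken at $\tau=0$.
\end{theorem}
\begin{proof}
The lower bound on $\opt_\ell(\lambda)$ follows from Theorem~\ref{thm:alg}(a) and Lemma~\ref{lem:rho}(a).

For the upper bounds, take either family for $\tau=0$, and let $r_0$ be its factor from Lemma~\ref{lem:hard}. Draw the voters independently from a member of the family. Since $K\nu'=Ku$ and $K\mu=K\nu$, the answer to each query has the same distribution for all members. Each voter is asked at most once, so the same holds for the output of any $\ell$-query algorithm.

In Family I, some candidate is returned with probability at least $1/m$. In Family II, one of $a,a'$ is returned with probability at most $1/2$. So for some member the output is bad with probability at least $1/m$ or $1/2$, respectively. Let $r>r_0$. By the law of large numbers, with probability tending to one as $n\to\infty$, all bad candidates have $s(c)<rs^*$ in the drawn election. Hence there is no $(r,\delta)$-approximation for large $n$ if $\delta<1/m$ or $\delta<1/2$, respectively. Lemma~\ref{lem:hard} and the inequality $x^{1/3}\le1-(1-x)/3$ complete the proof.
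\end{proof}

The boundary case of the theorem is the class identified in~\cite{BS,HHT}.

\begin{corollary}
We have $\opt_\ell(\lambda)=1$ if and only if $\lambda\in\Sep_\ell$.
\end{corollary}
\begin{proof}
If $\lambda\in\Sep_\ell$, then $\mu\sim_0\nu$ implies $\mu(\lambda)=\nu(\lambda)$, so $\rho(0)=1$. Conversely, if $\rho(0)=1$, then $b(0)=\lbar$ by Lemma~\ref{lem:rho}(c). Lemma~\ref{lem:dual}(a), applied to point masses, gives a function $\lambda_{\alpha'}\le\lambda$ with mean at least $\lbar$. Thus $\lambda=\lambda_{\alpha'}$.
\end{proof}

\subsection{A Given Number of Voters}

For a given $n$, the scores in a random election differ from their expectations, and a bad candidate might become good. To exclude this, we compare these fluctuations with $\loss(\tau)$. Let $B=\lambda(1)-\lambda(m)$ and $W(x)=(\lambda(1)-x)(x-\lambda(m))$. A random variable with values in $[\lambda(m),\lambda(1)]$ and mean $x$ has variance at most $W(x)$, with equality if it takes only the two extreme values.

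\begin{lemma}\label{lem:floor}
Let $\tau\in(0,1]$ and $\epsilon=\loss(\tau)\le1/2$. For all $x\in[\lbar,\lambda(1)]$ we have $B\tau\le2\epsilon x$ and $\sqrt{W(x)\tau}\le2\epsilon x$.
\end{lemma}
\begin{proof}
Let $e_p$ be the point mass at $p$. Take $\mu=(1-\tau)u+\tau e_1$ and $\nu=\nu'=(1-\tau)u+\tau e_m$. This triple is $\tau$-admissible by convexity of $h$. Hence $\nu(\lambda)\ge(1-\epsilon)(\nu(\lambda)+B\tau)$, which gives $B\tau\le2\epsilon\nu(\lambda)\le2\epsilon x$.

The second inequality follows from the first if $W(x)\le B^2\tau$. Otherwise, let $\nu$ be supported on $\{1,m\}$ with $\nu(\lambda)=x$. Put $\mu_p=\nu_p(1+y_p)$, where $y_p=(\lambda(p)-x)\sqrt{\tau/W(x)}\in[-1,1]$. Then $\mu$ is a distribution, $\mu(\lambda)=x+\sqrt{W(x)\tau}$, and $h(\mu,\nu)\le\frac12\sum_p\nu_py_p^2=\tau/2$. The triple $(\mu,\nu,u)$ gives $x\ge(1-\epsilon)(x+\sqrt{W(x)\tau})$, and the claim follows.
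\end{proof}

\begin{theorem}\label{thm:finite}
There is an absolute constant $C_0$ with the following property. Let $\lambda$ be any scoring function, and let $0<\delta\le1/m^2$, $\ell\le m/C_0$, and $n\ge C_0m\ln(1/\delta)$. Put
\[
\tau^*=\frac{m\ln(1/\delta)}{n\ell}.
\]
\begin{enumerate}
\item[(a)] For some $\alpha\in\reals^\ell$, $\alpha$-\textsc{PSF-ALG} is a $(1-16\,\loss(\tau^*),\delta)$-approximation for $n$ voters.
\item[(b)] Every uniform $(r,\delta)$-approximation for $n$ voters has $r\le1-\loss(\tau^*)/8000$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $C_0=10^8$ and make no attempt to optimize constants. Let $L=\ln(1/\delta)$.

(a) Apply Theorem~\ref{thm:alg}(b) with $\tau=8\tau^*\le1$. The failure probability is at most $(2m+1)\delta^2\le\delta$, and $\loss(8\tau^*)\le8\,\loss(\tau^*)$ by Lemma~\ref{lem:rho}(b).

(b) Let $\tau=\tau^*/1000$, so that $n\gamma\tau=L/1000$. By Lemma~\ref{lem:rho}(b), the number $\epsilon=\loss(\tau)$ is at least $\loss(\tau^*)/1000$. Using Lemma~\ref{lem:hard}, choose a family for $\tau$ in which all bad candidates have $s_P(c)\le(1-\epsilon/3)s_P^*$. We draw the voters independently from a member of this family. By the \emph{observation} of a voter we mean her random set together with her answer.

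\medskip\noindent\emph{Step 1: for some member, the output is bad with probability greater than $2\delta$.}

Consider Family II. The observations of one voter under $P[c,\mu]$ and $P[c,\nu]$ have squared Hellinger distance $\gamma h(K\mu,K\nu)\le\gamma\tau$. By convexity, the same bound holds for $P_a$ and $P_{a'}$. Every output is bad for at least one of the two members. By~\eqref{eq:lecam}, the two probabilities of a bad output therefore sum to at least
\[
\tfrac12(1-\gamma\tau)^{2n}\ge\tfrac12e^{-4n\gamma\tau}=\tfrac12\delta^{0.004}>4\delta.
\]

Now consider Family I. When the rankings are uniformly random, some candidate $c$ is returned with probability at least $1/m$. Let $q$ be the probability that $c$ is returned under $P[c,\nu']$, and let $\kappa=K\nu'$. From $h(Ku,\kappa)\le\tau$ we get $(1-\sqrt{\ell\kappa_i})^2\le2\ell\tau\le1/4$. Thus $z_i=1/(\ell\kappa_i)\le4$ for every $i$. Since $\sum_i\kappa_iz_i=1$,
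\[
\sum_i\kappa_iz_i^3=1+\sum_i\kappa_i(z_i-1)^2(z_i+2)\le1+54\sum_i\kappa_i(\sqrt{z_i}-1)^2\le1+108\tau.
\]
Let $\Lambda$ be the probability of all $n$ observations under uniformly random rankings, divided by their probability under $P[c,\nu']$. A voter contributes the factor $z_i$ to $\Lambda$ if she gives $c$ rank $i$, and the factor $1$ if she is not shown $c$. So under $P[c,\nu']$ we have $\expected(\Lambda^3)\le(1+108\gamma\tau)^n\le\delta^{-0.108}$. H\"older's inequality gives $1/m\le q^{2/3}\,\expected(\Lambda^3)^{1/3}$. Therefore $q\ge m^{-3/2}\delta^{0.054}\ge\delta^{0.804}>2\delta$.

\medskip\noindent\emph{Step 2: for each member $P$, with probability at least $1-\delta$ all bad candidates have $s(c)\le(1-\epsilon/8)s^*$.}

Let $x=s_P^*$ and $t=2L/n$. By Bernstein's inequality, with probability at least $1-2m\delta^2\ge1-\delta$ every candidate $c$ satisfies
\[
|s(c)-s_P(c)|\le\sqrt{2W(s_P(c))t}+Bt.
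\]
Write $d_c=x-s_P(c)\ge0$. We have $W(s_P(c))\le W(x)+Bd_c$ and $\sqrt{2Bd_ct}\le d_c/2+Bt$. Consequently,
\begin{equation}\label{eq:fluct}
|s(c)-s_P(c)|\le d_c/2+\zeta x,\qquad\text{where }\zeta=\frac{\sqrt{2W(x)t}+2Bt}{x}.
\end{equation}

We check that $\zeta\le\epsilon/48$. If $\epsilon\le1/2$, we use $t=2000\gamma\tau\le2000\tau/C_0$. Lemma~\ref{lem:floor} then gives
\[
\zeta\le2\epsilon\left(\sqrt{4000/C_0}+4000/C_0\right)\le\epsilon/48.
\]
If $\epsilon>1/2$, we use $t\le2/(C_0m)$, $B\le m\lbar\le mx$, and $W(x)\le Bx$. These give $\zeta\le\sqrt{4/C_0}+4/C_0\le\epsilon/48$.

By~\eqref{eq:fluct} we now have $s^*\ge(1-\epsilon/48)x$. A bad candidate has $d_c\ge\epsilon x/3$, and so
\[
s(c)\le x-d_c/2+\zeta x\le(1-7\epsilon/48)x\le(1-\epsilon/8)s^*.
\]

\medskip
Together, the two steps show that the output $c$ has $s(c)\le(1-\epsilon/8)s^*$ with probability greater than $\delta$. By averaging, this also holds in some fixed election. Hence $r\le1-\epsilon/8$.
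\end{proof}

Some restriction on $\ell$ is necessary in part~(b), because for $\ell=m$ the ballots determine the winner exactly.

As an illustration, take the Borda rule $\lambda(p)=m-p$ and $\ell\ge2$. It is a multiple of $\lambda_\beta$ with $\beta_i=\ell-i$, and it has $W(\lbar)=\lbar^2$. Inequality~\eqref{eq:sep} and Lemma~\ref{lem:floor} give $\sqrt\tau/2\le\loss(\tau)\le4\sqrt\tau$ for $\tau\in(0,1]$. Under the assumptions of Theorem~\ref{thm:finite}, the optimal loss of a uniform algorithm is therefore $\Theta(\sqrt{m\ln(1/\delta)/(n\ell)})$.

\section{Plurality, $k$-Approval, and the Dowdall Rule}\label{sec:rules}

This section concerns $\opt_\ell(\lambda)$, so the number of voters is unrestricted. The $k$-approval rule has $\lambda(p)=1$ for $p\le k$ and $\lambda(p)=0$ otherwise. Plurality is $1$-approval, and the Dowdall rule has $\lambda(p)=1/p$.

\subsection{Reduction to Polynomial Approximation}

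When the first position is worth at least twice the average, the optimal loss is a weighted distance from $\Sep_\ell$. Define
\[
\err_\ell(\lambda)=\min_{q\in\Sep_\ell}\ \max_{p\in[m]}\frac{|\lambda(p)-q(p)|}{\lambda(p)+\lbar}.
\]

\begin{theorem}\label{thm:poly}
If $\lambda(1)\ge2\lbar$, then $\frac14\err_\ell(\lambda)\le1-\opt_\ell(\lambda)\le4\,\err_\ell(\lambda)$.
\end{theorem}
\begin{proof}
Let $q$ attain $\eta=\err_\ell(\lambda)$. If $\mu\sim_0\nu$ and $\mu(\lambda)\ge\lbar$, then
\[
(1+\eta)\nu(\lambda)+\eta\lbar\ge\nu(q)=\mu(q)\ge(1-\eta)\mu(\lambda)-\eta\lbar.
\]
Hence $\opt_\ell(\lambda)\ge\rho(0)\ge(1-3\eta)/(1+\eta)\ge1-4\eta$.

For the other inequality, apply Lemma~\ref{lem:dual}(b) with $\tau=0$, $b=\lbar$, and $r=r_2$. Using~\eqref{eq:sandwich} for point masses, we see that $Q=\theta\lambda_\alpha+(1-\theta)\lbar\in\Sep_\ell$ satisfies $r_2\lambda\le Q\le\theta\lambda+(1-\theta)\lbar$. At $p=1$ this gives $r_2\le\theta+(1-\theta)/2$, that is, $1-\theta\le2(1-r_2)$. Therefore
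\begin{equation}\label{eq:Q}
r_2\lambda\le Q\le\lambda+2(1-r_2)\lbar,
\end{equation}
and so $\eta\le2(1-r_2)$. By Theorem~\ref{thm:large}, $1-\opt_\ell(\lambda)\ge(1-r_2)/(1+r_2)\ge\eta/4$.
\end{proof}

The impossibility results of this section use only Family II. They therefore hold for every fixed failure probability below $1/2$.

\begin{corollary}
Let $1\le k\le m/2$ and $0<\epsilon\le1/18$. For $k$-approval, the least $\ell$ with $\opt_\ell(\lambda)\ge1-\epsilon$ is $\Theta(\min\{m,\sqrt{m(k+\ln(m/\epsilon))}\})$.
\end{corollary}
\begin{proof}
We use results of Paturi~\cite{Pat} and de Wolf~\cite[Theorem~1]{Wolf}. For $1\le j\le(M+1)/2$ and $0<\eta\le1/3$, the least degree of a polynomial that is within $\eta$ of the indicator of $x<j$ on $\{0,\dots,M\}$ is
\[
\Theta\left(\min\left\{M,\sqrt{M(j+\ln(1/\eta))}\right\}\right).
\]
(The case $\eta<2^{-M}$ follows from the case $\eta=2^{-M}$ and interpolation.)

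Here $\lbar=k/m\le1/2$. Taking $M=m-1$, $j=k$, and $\eta=\epsilon k/(4m)$ gives $\err_\ell(\lambda)\le\epsilon/4$ for some $\ell$ of the stated order. By Theorem~\ref{thm:poly} this $\ell$ suffices.

Conversely, let $\opt_\ell(\lambda)\ge1-\epsilon$, and let $q$ attain $\err_\ell(\lambda)\le4\epsilon$. Then $q$ is within $6\epsilon\le1/3$ of $\lambda$, so $\ell=\Omega(\sqrt{mk})$. Moreover, $q(k)\ge2/3$ and $|q(p)|\le4\epsilon k/m$ for $p>k$. So $q(k+x)/q(k)$ is within $\eta=6\epsilon k/m$ of the indicator of $x<1$ on $\{0,\dots,m-k\}$. This gives $\ell=\Omega(\min\{m,\sqrt{m\ln(1/\eta)}\})$. The two bounds imply the claim, because $\ln(m/\epsilon)\le\ln(1/\eta)+2k$.
\end{proof}

\subsection{Sharp Bounds}

To obtain leading constants we need an inequality of Coppersmith--Rivlin type (see Erd\'elyi~\cite{Erd} for such inequalities). We derive the version that we need from classical formulas.

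\begin{lemma}\label{lem:cheb}
Let $0\le d<M$ be integers.
\begin{enumerate}
\item[(a)] Some polynomial $T$ of degree at most $d$ has $T(0)=1$ and $|T(x)|\le(e^{(d+1)^2/(M+1)}-1)^{-1/2}$ for all $x\in[M]$.
\item[(b)] Let $M$ be sufficiently large and $d\le2M^{3/4}$. If $T$ has degree at most $d$, $T(0)=1$, and $|T(x)|\le\eta x$ for all $x\in[M]$, then $\eta\ge\exp(-d^2/(2M)-O(1+d/\sqrt M))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ be the forward difference operator. The discrete Chebyshev polynomials $t_j(y)=j!\,\Delta^j\big[\binom yj\binom{y-M}j\big]$, for $0\le j<M$, are orthogonal on $\{0,\dots,M-1\}$. The polynomial $t_j$ has degree $j$ and squared norm $\frac M{2j+1}\prod_{i=1}^j(M^2-i^2)$~\cite[Section~2.8]{Sze}. At $y=-1$ only one term of the $j$-th difference is non-zero, and $|t_j(-1)|=\prod_{i=1}^j(M+i)$. Expanding $T$ in the basis $t_j(x-1)$ and using the Cauchy--Schwarz inequality, we get
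\begin{equation}\label{eq:christoffel}
\max_{T\ne0,\ \deg T\le d}\frac{T(0)^2}{\sum_{x=1}^MT(x)^2}=\sum_{j=0}^d\frac{2j+1}M\prod_{i=1}^j\frac{M+i}{M-i}=A_d-1,
\end{equation}
where $A_d=\prod_{i=0}^d\frac{M+1+i}{M-i}$. The last equality holds because the $j$-th summand is $A_j-A_{j-1}$, with $A_{-1}=1$.

We have $\ln A_d=2\sum_{i=0}^d\operatorname{artanh}\frac{2i+1}{2M+1}$. Hence $\ln A_d\ge(d+1)^2/(M+1)$, which proves (a). The same formula gives $\ln A_d\le(d+1)^2/M+O((d+1)^4/M^3)$ for $d\le M/2$.

For (b), let $j=\lceil\sqrt M\rceil$, let $\mathcal T_j$ be the Chebyshev polynomial of the first kind of degree $j$, and put
\[
R(x)=\frac{M\left(1-\mathcal T_j(1-2x/M)\right)}{2j^2x}.
\]
This is a polynomial of degree $j-1$. It has $R(0)=1$, since $\mathcal T_j'(1)=j^2$, and $0\le R(x)\le1/x$ for $x\in[M]$. So $TR^2$ has value $1$ at $0$, and the sum of its squares on $[M]$ is at most $\eta^2\sum_xx^{-2}\le2\eta^2$. By~\eqref{eq:christoffel}, $2\eta^2\ge1/A_{d+2j-2}$. Finally, $\ln A_{d+2j-2}\le d^2/M+O(1+d/\sqrt M)$.
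\end{proof}

\begin{corollary}
For Plurality, sufficiently large $m$, and $\ell\le m^{3/4}$,
\[
1-\frac{4m}{\sqrt{e^{\ell^2/m}-1}}\le\opt_\ell(\lambda)\le\frac1m\exp\left(\frac{\ell^2}{2m}+O\Big(1+\frac\ell{\sqrt m}\Big)\right).
\]
Consequently, there is a constant $C_1$ such that, as $m\to\infty$, we have $\opt_\ell(\lambda)\to0$ if $\ell\le\sqrt{2m\ln m}-C_1\sqrt m$, and $\opt_\ell(\lambda)\to1$ if $\ell\ge\sqrt{2m\ln m}+\sqrt m$.
\end{corollary}
\begin{proof}
Let $M=m-1$ and $d=\ell-1$. With $T$ from Lemma~\ref{lem:cheb}(a), the polynomial $q(p)=T(p-1)$ shows that $\err_\ell(\lambda)\le m(e^{\ell^2/m}-1)^{-1/2}$. Theorem~\ref{thm:poly} gives the lower bound.

The polynomial $Q$ from~\eqref{eq:Q} has $Q(1)\ge r_2>0$ and $0\le Q(p)\le2/m$ for $2\le p\le m$. Apply Lemma~\ref{lem:cheb}(b) to $T(x)=Q(x+1)/Q(1)$ with $\eta=2/(mr_2)$. Since $d^2/M\le\ell^2/m$ and $\opt_\ell(\lambda)\le2r_2$, the upper bound follows.

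Let $y=\sqrt{2\ln m}$. For $\ell\le(y-C_1)\sqrt m$, the logarithm of the upper bound is at most $-C_1y+C_1^2/2+O(1+y)$, which tends to $-\infty$ if $C_1$ is large enough. For $\ell=\lceil(y+1)\sqrt m\rceil$ we have $e^{\ell^2/m}\ge m^2e^{2y}$, so the lower bound tends to one. Larger $\ell$ are covered because $\opt_\ell(\lambda)$ is non-decreasing in $\ell$.
\end{proof}

\begin{corollary}
For the Dowdall rule, sufficiently large $m$, and $\ell\le m^{3/4}$,
\[
1-\opt_\ell(\lambda)=\exp\left(-\frac{\ell^2}{2m}\pm O\Big(1+\frac\ell{\sqrt m}\Big)\right).
\]
\end{corollary}
\begin{proof}
For $m\ge5$ we have $\lbar\le1/2$, so by Theorem~\ref{thm:poly} it suffices to estimate $\err_\ell(\lambda)$. The substitution $T(p)=1-p\,q(p)$ is a bijection between $\Sep_\ell$ and the polynomials of degree at most $\ell$ with $T(0)=1$. Hence
\[
\err_\ell(\lambda)=\min_T\max_{p\in[m]}\frac{|T(p)|}{1+p\lbar}.
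\]
Note that $1\le1+p\lbar\le2p$. Lemma~\ref{lem:cheb}(a) with $M=m$ and $d=\ell$, together with the choice $T=1$, gives
\[
\err_\ell(\lambda)\le\min\left\{1,(e^{\ell^2/m}-1)^{-1/2}\right\}\le\sqrt2\,e^{-\ell^2/(2m)}.
\]
Lemma~\ref{lem:cheb}(b) with $\eta=2\,\err_\ell(\lambda)$ gives the matching lower bound.
\end{proof}

\section{Conclusion}

The function $\rho$ describes, up to constant factors, how much score must be lost when each voter ranks only $\ell$ candidates. This holds for every scoring function in large electorates, and for random subsets with a given number of voters under the assumptions of Theorem~\ref{thm:finite}. In both cases, averaging well-chosen weights over the observed ranks is nearly optimal.

Several questions remain. When $\rho(0)$ is close to zero, Theorem~\ref{thm:large} fixes the ratio itself only up to a cube root. For a given number of voters, our lower bound covers neither adaptive queries nor failure probabilities above $1/m^2$, and its constants are far from practical. Finally, we have not evaluated $\rho(\tau)$ for $\tau>0$ for the rules of Section~\ref{sec:rules}. The number of voters needed to approach the ratios stated there may be very large.

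\end{document}
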